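\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\poly}{poly}

\title{Tight Single-Pass Streaming Bounds for\\ Vertex-Weighted Densest Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertex-weighted densest subgraph problem asks for a vertex set with the most induced edges per unit of weight. The undirected and directed densest subgraph problems both reduce to it, and both have single-pass semi-streaming $(1+\eps)$-approximations. We show that the weighted problem behaves very differently, and we determine its single-pass space complexity. For every non-integer constant $\alpha>1$, finding an $\alpha$-approximation takes
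\[
\tilde\Theta\big(n^{1+1/(2\lfloor\alpha\rfloor-1)}\big)\text{ bits on simple graphs}
\qquad\text{and}\qquad
\tilde\Theta\big(n^{1+1/\lfloor\alpha\rfloor}\big)\text{ bits on multigraphs.}
\]
The best ratio in semi-streaming space is $\Theta(\log n/\log\log n)$. The upper bounds can be attained deterministically. The lower bounds are unconditional and hold for randomized algorithms on insertion-only streams. The same bounds hold for deterministic algorithms that only estimate the optimal density. Randomized estimation is exponentially more accurate: it achieves ratio $O(\log\log n)$ in semi-streaming space.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be an $n$-vertex graph with positive vertex weights $b$. The \emph{vertex-weighted densest subgraph} problem is to maximize $e(S)/b(S)$, where $e(S)$ counts the edges inside $S$ and $b(S)$ is the total weight of $S$. Unit weights give the ordinary densest subgraph (DS) problem. The dual linear program balances unit jobs fractionally on machines of speeds $b(v)$, with two eligible machines per job.

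Vertex weights are also the standard route to \emph{directed} DS. One splits each vertex into a tail copy and a head copy, gives the two sides weights $1/(2z)$ and $z/2$, and tries every $z$~\cite{Cha00,SW20,LQ23}. This route is useful because weights usually cost little. Flow algorithms handle them directly~\cite{Gol84,GGT89}, and dynamic algorithms extend to them~\cite{SW20}.

In streaming, uniform edge sampling gives a single-pass $(1+\eps)$-approximation of unweighted DS in $\tO(n)$ space~\cite{MTVV15,EHW16}. For directed DS, the first semi-streaming algorithm used $O(\log n)$ passes~\cite{BKV12}. Mitrovi\'c, Pan, Qaempanah and Raeisi~\cite{MPQR25} obtained a deterministic single-pass $O(\log n)$-approximation. They give each vertex a fixed degree threshold, proportional to the weight above, and simulate peeling with counters. They asked whether the logarithm can be removed. Mitrovi\'c and Pan~\cite{MP26} removed it with a randomized $(1+\eps)$-approximation, and suggested applying their framework to other dense-subgraph problems.

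Directed DS involves only two thresholds, and only the best choice of their ratio matters. Fixed-threshold peeling, however, makes sense with an arbitrary threshold at every vertex. This leads to the question we study: \emph{When vertices have arbitrary weights, how much must a single pass lose?}

\subsection{Our contributions}

Table~\ref{tab} places our results next to earlier ones. Weights are polynomially bounded integers.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Problem & Approximation & Space & Type & Reference\\
\midrule
Undirected & $1+\eps$ & $\tO(n)$ & Randomized & \cite{MTVV15,EHW16}\\
Directed & $O(\log n)$ & $\tO(n)$ & Deterministic & \cite{MPQR25}\\
Directed & $1+\eps$ & $\tO(n)$ & Randomized & \cite{MP26}\\
\midrule
Weighted, simple & $\alpha\in(k,k+1)$ & $\tilde\Theta(n^{1+1/(2k-1)})$ & Either & This paper\\
Weighted, multigraph & $\alpha\in(k,k+1)$ & $\tilde\Theta(n^{1+1/k})$ & Either & This paper\\
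Weighted & $\Theta(\log n/\log\log n)$ & $\tO(n)$ & Either & This paper\\
Weighted, value only & $\Theta(\log n/\log\log n)$ & $\tO(n)$ & Deterministic & This paper\\
Weighted, value only & $O(\log\log n)$ & $\tO(n)$ & Randomized & This paper\\
\bottomrule
\end{tabular}
\caption{Single-pass bounds for DS. ``Weighted'' refers to vertex weights, and $k\ge1$ is an integer.}
\label{tab}
\end{table}

\begin{result}[Theorems~\ref{thm:upper} and~\ref{thm:lower} rephrased]\label{res:main}
Let $\alpha>1$ be a non-integer constant and let $k=\lfloor\alpha\rfloor$. Finding an $\alpha$-approximate vertex-weighted DS in one pass takes $\tilde\Theta(n^{1+1/(2k-1)})$ bits on simple graphs and $\tilde\Theta(n^{1+1/k})$ bits on multigraphs. The best semi-streaming ratio is $\Theta(\log n/\log\log n)$. These bounds hold for both deterministic and randomized algorithms.
\end{result}

On simple graphs, a ratio below $2$ therefore needs essentially $n^2$ bits. Ratios between $2$ and $3$ need $n^{4/3}$ bits, ratios between $3$ and $4$ need $n^{6/5}$, and so on. The earlier streaming lower bounds that we know for constant-factor approximation of DS are near-linear~\cite{BKV12,LNSW26}. In particular, the $(1+\eps)$-approximation of~\cite{MP26} has no vertex-weighted analogue. For general thresholds, a logarithmic loss like that of~\cite{MPQR25} is unavoidable up to a $\log\log n$ factor.

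The theorems also determine the dependence on the largest weight $W$. The best semi-streaming ratio is $\Theta(1+\log W/\log\log n)$, so a constant ratio is possible exactly when $W$ is polylogarithmic.

\begin{result}[Theorems~\ref{thm:det} and~\ref{thm:est} rephrased]\label{res:value}
The bounds of Result~\ref{res:main} also hold for deterministic algorithms that only estimate the optimal density. A randomized single-pass semi-streaming algorithm estimates it within a factor $O(\log\log n)$.
\end{result}

This gives two exponential gaps in the approximation ratio. One is between finding a dense subgraph and estimating its density. The other is between deterministic and randomized estimation.

\section{Preliminaries}

\textbf{Notation.} Graphs are undirected and loopless, with $1\le m\le\poly(n)$ edges. Multigraphs may have parallel edges, which also models integer edge weights. Vertex weights lie in $\{1,\dots,W\}$ with $4\le W\le\poly(n)$. For a function $c$ on vertices, $c(S)=\sum_{v\in S}c(v)$. We write $e_H(S)$ for the number of edges of $H$ inside $S$, and $e_H(A,B)$ for the number between $A$ and $B$. Tildes hide $\poly\log n$ factors. ``With high probability'' (whp) means with probability $1-O(1/n)$.

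\textbf{Vertex-weighted densest subgraph.} For nonempty $S$, let $\rho(S)=e(S)/b(S)$. Let $S^*$ attain the maximum $\rho^*$. An \emph{$\alpha$-approximation} is a set $S$ with $\rho(S)\ge\rho^*/\alpha$. An \emph{$\alpha$-estimate} is a number in $[\rho^*/\alpha,\rho^*]$. Every $v\in S^*$ has degree at least $\rho^*b(v)$ inside $S^*$, since otherwise deleting $v$ would raise the density. Conversely, a subgraph in which every $v$ has degree at least $Db(v)$ has density at least $D/2$. Up to a factor of $2$, then, this is the problem that fixed-threshold peeling solves.

\textbf{Streaming.} The weights are known in advance. The edges arrive once, in adversarial order, and the output is produced at the end. Semi-streaming means $\tO(n)$ bits of memory. Our lower bounds allow unlimited time and free random bits. We state all trade-offs in terms of
\[
P_k=\begin{cases}\min\{W^{1/k},\,n^{1/(2k-1)}\}&\text{for simple graphs,}\\[2pt]
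\min\{W^{1/k},\,n^{1/k}\}&\text{for multigraphs.}\end{cases}
\]

\textbf{Concentration.} We use three standard facts.
\begin{itemize}
\item[(C1)] Let $X$ be a sum of independent variables in $[0,\beta]$, let $\eta\in(0,1]$, and let $a>0$. Bernstein's inequality gives $\Pr[|X-\mathbb EX|>\eta\,\mathbb EX+a]\le2e^{-\eta a/(3\beta)}$.
\item[(C2)] Draw $r$ values in $[0,1]$, each with mean at most $p$, either independently or uniformly without replacement from a fixed list. Their sum is at least $2pr$ with probability at most $e^{-pr/3}$~\cite{Hoe63}.
\item[(C3)] Let $\mathcal X\subseteq[Q]^\Lambda$ contain a $p$ fraction of all strings. The expected Hamming distance $\Delta$ from a uniform string to $\mathcal X$ is at most $\sqrt{(\Lambda/2)\ln(1/p)}$. Indeed, McDiarmid's inequality~\cite{McD89} gives $p\le e^{-2\Delta^2/\Lambda}$.
\end{itemize}

\section{The base algorithm}\label{sec:base}

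Given a target density $D$, give each vertex a threshold $c(v)\approx Db(v)$. Group the thresholds into $k$ levels, each spanning a factor $R$. The rate at which an edge must be sampled is set by its lighter endpoint. The difficulty is that heavy vertices can send far too many edges to light ones.

Algorithm~\ref{alg:base} lets each vertex $v$ drop its first $c(v)$ edges to each lower level. A vertex with more such edges pays for its own weight once that whole level is in the solution. So if many edges are not dropped, the counters already identify a dense set. Otherwise those edges are few enough to sample. The dropped edges account for density at most about $(k-1)D$.

A second guess $z$ raises weights that are negligible compared with the average weight in $S^*$. On simple graphs there is a further saving: $S^*$ has few heavy vertices, so it has few edges between them.

\begin{algorithm}[ht]
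\caption{Looks for a set of density about $D$}\label{alg:base}
\textbf{Input:} edge stream, weights $b$, integer $k\ge1$, $\eta\in(0,1/20]$, guesses $D>0$ and $z\ge1$
\begin{algorithmic}[1]
\State $R\gets32P_k/\eta^3$;\quad $c(v)\gets D\max\{b(v),z\}$;\quad $\theta_t\gets DzR^t$ for $0\le t\le k$
\State $\ell(v)\gets$ the least $t\in[k]$ with $c(v)\le\theta_t$, or $k+1$ if there is none \Comment{level of $v$}
\State set all counters $d_t(v)$ and $m_t$ to $0$
\For{each edge $\{u,v\}$, named so that $t:=\ell(u)\le\ell(v)$}
  \If{$t\ge k$ and $\ell(v)=k+1$} \emph{ignore} the edge and continue \EndIf
  \If{$\ell(v)>t$}
    \State $d_t(v)\gets d_t(v)+1$
    \If{$d_t(v)\le c(v)$} \emph{drop} the edge and continue \EndIf
  \EndIf
  \State $m_t\gets m_t+1$
  \If{$m_t\ge n\theta_t/\eta$} \Return $\{w:\ell(w)=t\}\cup\{w:d_t(w)>c(w)\}$ \label{line:early}\EndIf
  \State \emph{forward} the edge to summary $t$ \Comment{Lemma~\ref{lem:summary}, with $M=n\theta_t/\eta$ and $\theta=\theta_{t-1}/k$}
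\EndFor
\State let $\hat e(S)$ be the total weight inside $S$ in the $k$ summaries
\State \Return a nonempty $S$ with $\hat e(S)\ge(1-2\eta)c(S)$, if one exists \label{line:late}
\end{algorithmic}
\end{algorithm}

\subsection{Comparison to prior work}

Fixed thresholds, vertex counters and a stopping rule that certifies density come from~\cite{MPQR25}. The closest algorithm is that of~\cite{MP26}, which discards the first edges at each vertex on one side of a bipartite graph and samples the rest. Algorithm~\ref{alg:base} discards once per lower level, so its losses add up. Section~\ref{sec:lower} shows that every algorithm with comparable memory suffers the same losses. The deterministic summary below uses the classical merge-and-halve method~\cite{CM96}.

\subsection{Analysis of Algorithm~\ref{alg:base}}

\begin{lemma}[Summaries]\label{lem:summary}
Let $\eta\in(0,1)$, $\theta>0$ and $M\ge n\theta$. In one pass over a multigraph $H$ with at most $M$ edges, $(M/\theta)\poly(\log n/\eta)$ bits suffice to build an edge-weighted graph whose induced weights $\hat e$ satisfy
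\[
|\hat e(S)-e_H(S)|\le\eta\,e_H(S)+\eta\theta|S|\qquad\text{for all }S\subseteq V.
\]
This can be done whp by sampling, or deterministically if time is unrestricted.
\end{lemma}
\begin{proof}
Keep each edge with probability $p=\min\{1,C\ln n/(\eta^2\theta)\}$, for a large constant $C$, and give it weight $1/p$. By (C1), a set $S$ violates the inequality with probability at most $2n^{-C|S|/3}$. A union bound handles all sets. The sample has the claimed size whp.

For the deterministic version, use $L=O(\log n)$ buffers of capacity $N$. Edges in buffer $i$ have weight $2^i$, and the stream enters buffer $0$. Put $\gamma=\eta/(2L)$ and $\kappa=C\ln n/\gamma$. When a buffer fills with an edge set $F$, search for $F'\subseteq F$ such that $|F'|\le N/2$ and
\[
|2e_{F'}(S)-e_F(S)|\le\gamma e_F(S)+\kappa|S|\qquad\text{for all }S.
\]
A uniform subset meets the size bound with probability at least $1/2$, and meets the inequalities whp by (C1). So $F'$ exists. Empty the buffer and feed $F'$ to the next one.

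Let $x_i$ be the total weight inside $S$ that ever enters buffer $i$, and put $a=\kappa|S|M/N$. Buffer $i$ fills at most $M/(2^iN)$ times. Its halvings therefore cause total error at most $\gamma x_i+a$, and $x_{i+1}\le(1+\gamma)x_i+a$. Since $(1+\gamma)^L\le2$, we have $x_i\le2(e_H(S)+La)$. The total error is thus at most $\eta e_H(S)+2La$. Take $N=\lceil2L\kappa M/(\eta\theta)\rceil$.
\end{proof}

Let $H$ be the graph of forwarded edges. Both ends of an edge in summary $t$ have threshold at least $\theta_{t-1}$, and $S$ contains at most $c(S)/\theta_{t-1}$ such vertices. Applying Lemma~\ref{lem:summary} to those vertices and summing over $t$ gives
\begin{equation}\label{eq:summary}
|\hat e(S)-e_H(S)|\le\eta\,e_H(S)+\eta\,c(S)\qquad\text{for all }S.
\end{equation}
The next two lemmas assume~\eqref{eq:summary}.

\begin{lemma}[Returned sets are dense]\label{lem:sound}
Any set returned by Algorithm~\ref{alg:base} has density at least $(1-4\eta)D$.
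\end{lemma}
\begin{proof}
Suppose Line~\ref{line:early} returns $S=V_t\cup A$, where $V_t$ is level $t$ and $A=\{w:d_t(w)>c(w)\}$. The edges counted by $m_t$ lie inside $S$, so $e(S)\ge n\theta_t/\eta\ge c(V_t)/\eta$. Also $e(S)\ge\sum_{w\in A}d_t(w)\ge c(A)$. Hence $Db(S)\le c(S)\le(1+\eta)e(S)$.

If Line~\ref{line:late} returns $S$, then~\eqref{eq:summary} gives $(1+\eta)e(S)\ge(1-3\eta)c(S)\ge(1-3\eta)Db(S)$.
\end{proof}

\begin{lemma}[A correct guess succeeds]\label{lem:complete}
Suppose $\rho^*\ge\frac{1+\eta}{1-\eta}kD$. Let $z$ be the largest power of two that is at most $\max\{1,\eta b(S^*)/|S^*|\}$. Then Algorithm~\ref{alg:base} returns a set.
\end{lemma}
\begin{proof}
Assume that it does not return early. The choice of $z$ gives
\begin{equation}\label{eq:mass}
c(S^*)\le(1+\eta)Db(S^*)\le4|S^*|\theta_0/\eta.
\end{equation}
We claim that at most $\eta e(S^*)$ edges inside $S^*$ are ignored.

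If $P_k=W^{1/k}$, no vertex has level $k+1$. If $P_k=n^{1/k}$, then $\theta_k\ge c(S^*)$ by~\eqref{eq:mass}, so no vertex of $S^*$ has level $k+1$. In the remaining case the graph is simple and $R^{2k-1}\ge32n/\eta^3$. An ignored edge joins a vertex of threshold at least $\theta_{k-1}$ to one of threshold at least $\theta_k$. The number of such pairs in $S^*$ is at most
\[
\frac{c(S^*)^2}{\theta_{k-1}\theta_k}\le\frac{16|S^*|^2}{\eta^2R^{2k-1}}\le\frac{\eta|S^*|}{2}\le\eta e(S^*).
\]
The last step holds because $S^*$ has no isolated vertex. This proves the claim.

A vertex $v$ drops at most $c(v)$ edges to each of the levels $1,\dots,k-1$, and no others. Therefore
\[
e_H(S^*)\ge(1-\eta)e(S^*)-(k-1)c(S^*)\ge k(1+\eta)Db(S^*)-(k-1)c(S^*)\ge c(S^*).
\]
By~\eqref{eq:summary}, $S^*$ satisfies the condition on Line~\ref{line:late}.
\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $k\ge1$ and $\eps\in(0,1)$, one pass and $nP_k\poly(k,\log n,1/\eps)$ bits suffice to compute a $(1+\eps)k$-approximation and a $(1+\eps)k$-estimate. This holds whp for a polynomial-time randomized algorithm, and always for a deterministic algorithm with unrestricted time.
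\end{theorem}
\begin{proof}
\textbf{Algorithm description.} Set $\eta=\eps/20$. Run Algorithm~\ref{alg:base} for all powers $D$ of $1+\eta$ in $[1/(4kW),m]$ and all powers of two $z\in[1,W]$. Among the runs that return a set, take one with the largest $D$. Output its set and the number $(1-4\eta)D$. Line~\ref{line:late} is a weighted DS computation on the stored graph, which is solved by maximum flows~\cite{Gol84,GGT89}.

\textbf{Algorithm memory.} There are $\poly(k,\log n,1/\eps)$ runs. Each has $O(nk)$ counters and $k$ summaries with $M/\theta=nRk/\eta$.

\textbf{Algorithm approximation.} Since $\rho^*\ge1/(2W)$, Lemma~\ref{lem:complete} shows that the chosen $D$ is at least $\frac{1-\eta}{(1+\eta)^2}\cdot\frac{\rho^*}{k}$. By Lemma~\ref{lem:sound}, the output set has density at least $(1-4\eta)D\ge\rho^*/((1+\eps)k)$.
\end{proof}

\section{A matching lower bound for randomized algorithms}\label{sec:lower}

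We now show that any ratio noticeably below $k+1$ requires the memory that Theorem~\ref{thm:upper} uses for ratio about $k$.

\subsection{Our approach}

The instance is bipartite, with heavy \emph{centers} and light \emph{leaves}. There are $k+1$ phases. In each phase, every active center receives as many edges as its weight. From one phase to the next, the leaves become lighter and the active centers become fewer, both by a factor of about $R$. The centers that stay active to the end, together with their neighbors, have density about $k+1$. Nested active sets of this kind come from online load balancing~\cite{ANR95}. Kapralov~\cite{Kap13} used online-style phases in a streaming lower bound for matching.

We want to hold the algorithm to density about $1$, which means defeating two strategies.

\textbf{Taking all leaves of a phase.} This needs no memory of the edges. However, the total weight of those leaves exceeds the number of edges in all later phases. So the strategy gains from only one phase.

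\textbf{Remembering a few centers completely.} Many centers survive almost every phase, so even a small sample of centers contains some of them. We counter this by splitting each phase into stages and regrouping the centers at random in every stage. A leaf is shared by a block of centers, and it is worth its weight only if a noticeable part of the block is taken. Regrouping spreads the remembered centers so thinly that they never pay for the leaves of a later stage.

\textbf{Parameters.} Fix $\eps\in(0,1)$ and $1\le k\le\log n$. Put
\[
q=\lceil4/\eps\rceil,\quad J=kq,\quad\eta=\frac1{2J},\quad\delta=\frac{\eta^2}{144J\ln n},\quad
\mu=2J\Big\lceil\frac{9\ln n}{\delta}\Big\rceil,\quad R=\Big\lfloor\frac{P_k}{\mu^{q+2}}\Big\rfloor.
\]
For fixed $\eps$ we have $\mu=O(\log^6n)$. We assume $P_k\ge\mu^{q+3}$, so that $R\ge\mu$. Phase $t\in[k]$ uses block size $\beta_t$ and edge multiplicity $h_t$, where
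\[
(\beta_t,h_t)=(\mu R^{k-t},\,1)\ \text{ for simple graphs},\qquad(\beta_t,h_t)=(\mu,\,R^{k-t})\ \text{ for multigraphs}.
\]
Let $d_t=R^k/h_t\ge R$ and $w_t=\eta\beta_th_t=\eta\mu R^{k-t}$, and let $B=qR^k$. Let $N$ be the largest multiple of $\beta_1\mu^JR^k$ with $(J+2)N\le n$. The choice of $R$ guarantees a positive such multiple, so $N\ge n/(2J+4)$. The numbers $w_t$ and $B$ are integers in $[1,W]$.

\textbf{The instance.} There is a set $C$ of $N$ centers, each of weight $B$. Phase $t\in[k]$ consists of the stages $(t-1)q+1,\dots,tq$. Each stage $j$ of phase $t$ has its own set $U_j$ of $N$ leaves, each of weight $w_t$. Fix a partition of $C$ into \emph{stage-$0$ groups} of size $\beta_1$. Stage $j$ uses fresh randomness as follows.
\begin{enumerate}
\item Permute the stage-$(j-1)$ groups uniformly, and merge each run of $\mu$ consecutive groups. Keep the first merged groups, containing $N/R^{t-1}$ centers in total. These are the \emph{stage-$j$ groups}. Each has size $\beta_1\mu^j$, and their centers are \emph{active}.
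\item Partition each stage-$j$ group uniformly into \emph{blocks} of size $\beta_t$.
\item For each block, independently choose a uniform $d_t$-subset of $U_j$ as its \emph{leaf set}. Stream $h_t$ edges between every center of the block and every leaf of this set.
\end{enumerate}
In phase $k+1$, the first stage-$J$ group, called $F$, is joined completely to $B$ new leaves of weight $1$. Isolated vertices of weight $1$ pad the graph to $n$ vertices. The graph is simple when all $h_t$ equal $1$.

An active center receives $R^k=B/q$ edges per stage and $B$ edges per phase. A stage of phase $t$ has $N/(R^{t-1}\beta_t)=NR/(\mu d_t)$ blocks. Stages $1,\dots,J$ together have at most $n$ groups and at most $n$ blocks.

\subsection{Analysis of the instance}

\begin{lemma}[Subgraph existence]\label{lem:opt}
Every outcome has $\rho^*\ge(k+1)/(1+1/q)$.
\end{lemma}
\begin{proof}
Take $F$ and all its neighbors. This set contains $(k+1)B|F|$ edges. In every stage $F$ is a union of groups, and hence of blocks. So its neighbors in one stage weigh at most $(|F|/\beta_t)d_tw_t=\eta R^k|F|$. Over all $J$ stages this is $B|F|/(2q)$. The leaves of phase $k+1$ weigh $B\le B|F|/(2q)$.
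\end{proof}

Below, $t$ always denotes the phase of stage $j$. Call $Y\subseteq U_j$ \emph{small} if $|Y|\le\eta N$. Say that $Y$ \emph{hits} a $d_t$-set $L$, or a block with leaf set $L$, if $|Y\cap L|\ge2\eta d_t$. By (C2), a fixed small set hits a uniform $d_t$-set with probability at most $e^{-\eta d_t/3}$. Since $\eta d_t\ge\eta\mu\ge24\ln n$, we also have
\begin{equation}\label{eq:slack}
n^4e^{-\eta d_t/3}\le e^{-\eta d_t/6}.
\end{equation}

\begin{lemma}[Expansion]\label{lem:expand}
Whp, for every $j$, every small $Y\subseteq U_j$ hits at most $18|Y|\ln n/(\eta d_t)$ blocks.
\end{lemma}
\begin{proof}
The empty set hits no block. Fix a nonempty small $Y$, and let $r=\lceil18|Y|\ln n/(\eta d_t)\rceil$. By independence and~\eqref{eq:slack}, $Y$ hits at least $r$ blocks with probability at most $(ne^{-\eta d_t/3})^r\le n^{-3|Y|}$. There are at most $n^y$ sets of size $y$, so a union bound finishes the proof.
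\end{proof}

Fix a deterministic algorithm with $s\le\eta\delta NR/(12\mu)$ bits of memory, and let $S$ be its output. We need to say which blocks it remembers, in a way that is decided \emph{before} the next regrouping.

Let $\Pi_j$ list the groups and blocks of stages $1,\dots,j$, without their leaf sets. Given $\Pi_j$, the stream after stage $j$ is independent of all earlier leaf sets. For any memory state $\sigma$, resume the algorithm from $\sigma$ on such a random continuation. Call a $d_t$-set $L\subseteq U_j$ \emph{$(\Pi_j,\sigma)$-exposed} if, with probability at least $n^{-3}$, the resulting output meets $U_j$ in a small set that hits $L$. A stage-$j$ block is \emph{exposed} if its leaf set is $(\Pi_j,\sigma)$-exposed for the actual state $\sigma$ after stage $j$. This depends only on stages $1,\dots,j$.

\begin{lemma}[Few blocks are exposed]\label{lem:exposed}
Whp, the following hold for every $j$.
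\begin{itemize}
\item[(a)] At most a $\delta$ fraction of the stage-$j$ blocks are exposed.
\item[(b)] If $S\cap U_j$ is small, then every block that it hits is exposed.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), condition on $\Pi_j$ and fix an arbitrary state $\sigma$, without conditioning on the algorithm reaching it. For each continuation, the output from $\sigma$ is a fixed set. Averaging over continuations and applying Markov's inequality, a uniform $d_t$-set is $(\Pi_j,\sigma)$-exposed with probability at most $n^3e^{-\eta d_t/3}$.

The leaf sets are independent. So the probability that at least $r=\lceil\delta NR/(\mu d_t)\rceil$ of them are $(\Pi_j,\sigma)$-exposed is at most
\[
\big(n^4e^{-\eta d_t/3}\big)^r\le e^{-\eta\delta NR/(6\mu)}.
\]
A union bound over the $2^s$ states, one of which is the actual state, leaves failure probability at most $e^{-\eta\delta NR/(12\mu)}\le n^{-3}$ per stage.

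For (b), condition on stages $1,\dots,j$. By definition, a block that is not exposed violates (b) with probability less than $n^{-3}$. There are at most $n$ blocks in total.
\end{proof}

A center is \emph{tainted at stage $j$} if it lies in an exposed block of some earlier stage.

\begin{lemma}[Regrouping]\label{lem:dilute}
Whp, in every block, at most a $4J\delta$ fraction of the centers are tainted at that block's stage.
\end{lemma}
\begin{proof}
Fix $i<J$, condition on stages $1,\dots,i$, and assume that Lemma~\ref{lem:exposed}(a) holds for stage $i$. For each stage-$i$ group, consider the fraction of its centers that lie in exposed stage-$i$ blocks. These fractions average at most $\delta$. A stage-$(i+1)$ group consists of $\mu$ stage-$i$ groups drawn uniformly without replacement. By (C2), its fraction exceeds $2\delta$ with probability at most $e^{-\delta\mu/3}\le n^{-3}$.

All later groups are unions of stage-$(i+1)$ groups, so they inherit this bound. Summing over $i$, whp every stage-$j$ group has a tainted fraction of at most $2J\delta$. Given the earlier stages and the stage-$j$ groups, a block is a uniform subset of its group, of size at least $\mu$. By (C2), its tainted fraction exceeds $4J\delta$ with probability at most $n^{-3}$. A union bound over groups and blocks completes the proof.
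\end{proof}

\begin{lemma}[The output is sparse]\label{lem:output}
Whp, $e(S)\le(1+2/q)\,b(S)$.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:expand}--\ref{lem:dilute}. Let $t^*$ be the first phase that has a stage $j$ for which $S\cap U_j$ is not small. Put $t^*=k+1$ if there is none. In phases before $t^*$, call a stage-$j$ block \emph{hit} if $S\cap U_j$ hits it. Every edge inside $S$ is of one of five kinds.

\emph{1. Edges of phases after $t^*$.} These exist only if $t^*\le k$. At most $N/R^{t^*}$ centers receive them, and each receives at most $kB$. So there are at most $JNR^{k-t^*}$ of them. On the other hand,
\[
b(S\setminus C)\ge\eta Nw_{t^*}=\eta^2\mu NR^{k-t^*}\ge2JNR^{k-t^*}.
\]
Thus there are at most $b(S\setminus C)/2$ such edges.

\emph{2. Edges of phase $t^*$.} Each center has at most $B$.

\emph{3. Earlier edges in blocks that are not hit.} Each center has at most $2\eta d_th_t=2\eta R^k$ per stage, and hence at most $B/q$ in total.

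\emph{4. Earlier edges in hit blocks, at untainted centers.} A hit block is exposed, so its centers are tainted at all later stages. Each center therefore has such edges in at most one stage. It has at most $B/q$ of them.

\emph{5. Earlier edges in hit blocks, at tainted centers.} By Lemma~\ref{lem:dilute}, one block has at most $4J\delta\beta_th_td_t=4J\delta d_tw_t/\eta$ of them. Let $Y=S\cap U_j$. By Lemma~\ref{lem:expand}, stage $j$ has at most
\[
\frac{18|Y|\ln n}{\eta d_t}\cdot\frac{4J\delta d_tw_t}{\eta}=\frac{w_t|Y|}{2}.
\]
The total over all stages is at most $b(S\setminus C)/2$.

Adding the five bounds gives $e(S)\le(1+2/q)\,b(S\cap C)+b(S\setminus C)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. Let $n$ be large, let $1\le k\le\log n$ be an integer, and suppose $P_k\ge(\log n)^{C_\eps}$. Every single-pass algorithm that finds a $(1-\eps)(k+1)$-approximation with probability at least $2/3$ uses at least $nP_k/(\log n)^{C_\eps}$ bits.
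\end{theorem}
\begin{proof}
Choose $C_\eps$ so that $P_k\ge\mu^{q+3}$ and $nP_k/(\log n)^{C_\eps}\le\eta\delta NR/(12\mu)$. Suppose an algorithm uses fewer bits. By averaging, fix its coins so that it succeeds on the random instance with probability at least $2/3$. By Lemmas~\ref{lem:opt} and~\ref{lem:output}, whp its ratio is at least
\[
\frac{k+1}{(1+1/q)(1+2/q)}\ge\Big(1-\frac3q\Big)(k+1)>(1-\eps)(k+1),
\]
a contradiction.
\end{proof}

To obtain Result~\ref{res:main}, take $W\ge n$ and choose $\eps$ with $(1+\eps)k\le\alpha\le(1-\eps)(k+1)$. For semi-streaming and general $W$, apply Theorem~\ref{thm:upper} with $k=\lceil\log W/\log\log n\rceil$. Apply Theorem~\ref{thm:lower} with $k=\lfloor c\log W/\log\log n\rfloor$, if this is positive. Since $P_k\ge\min\{W,n\}^{1/(2k)}$, a small enough constant $c>0$ rules out any given $\tO(n)$ memory bound.

\section{Deterministic estimation needs the same memory}\label{sec:det}

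The optimal density of the previous instance is essentially known in advance, so estimation needs a different argument.

\subsection{Our approach}

We keep the nested phases but let centers choose their leaves independently, which makes the graph sparse. We then alter the stream one segment at a time, preserving the memory state after each segment. The altered stream makes the final centers share almost all their leaves. This is an equal-versus-disjoint fooling argument in the spirit of~\cite{AMS99,CK16}.

\textbf{Parameters.} Parameters are defined afresh in this section. Let $\mu=\lceil6k/\eps\rceil$ and $R=\lfloor P_k/\mu^3\rfloor$, and assume $R\ge9\mu\ln n$. Put $(\beta_t,h_t)=(R^{k-t},1)$ for simple graphs and $(\beta_t,h_t)=(1,R^{k-t})$ for multigraphs. Let $B=R^k$ and $d_t=B/h_t\ge R$. Let $\Gamma$ be the largest multiple of $\beta_1$ with $(k+2)\mu^2\Gamma R^k\le n$. The choice of $R$ makes $\Gamma$ positive, so the left side is at least $n/2$.

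\textbf{The instance.} The centers are $[\mu]\times[R]^k\times[\Gamma]$, each of weight $B$. Draw $\tau\in[R]^k$ uniformly. An index $x\in[R]^k$ is \emph{active} in phase $t$ if it agrees with $\tau$ on the first $t-1$ coordinates.

Phase $t\in[k]$ has its own leaves, each of weight $\beta_th_t$. They form $d_t$ rows of $Q_t=\mu^2\Gamma h_t$ leaves. Cut $[\Gamma]$ into intervals of length $\beta_t$. A \emph{cell} is a set $\{a\}\times\{x\}\times I$, where $x$ is active and $I$ is one of these intervals. Each cell independently picks a uniform leaf in every row. Each of its centers is joined to each picked leaf by $h_t$ edges.

The edges of the cells with first coordinate $a$ form \emph{segment} $(t,a)$ of the stream. A segment is described by a uniform string in $[Q_t]^\Lambda$, with one coordinate for each active index, interval and row. Its edges arrive in a fixed order of these coordinates. Here
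\[
\Lambda=R^{k-t+1}\cdot(\Gamma/\beta_t)\cdot d_t=\Gamma R^{k+1}.
\]
In phase $k+1$, the set $F=[\mu]\times\{\tau\}\times[\Gamma]$ is joined completely to $B$ new leaves of weight $1$. Call the resulting graph $G$. Each of the first $k$ phases has $\mu^2\Gamma R^k$ leaves, so $G$ has at most $n$ vertices, and we pad it to $n$. All weights are at most $W$.

\subsection{Analysis of the instance}

\begin{lemma}\label{lem:no}
Whp, $\rho^*(G)\le1+2k/\mu$.
\end{lemma}
\begin{proof}
Fix $\tau$. A phase-$t$ cell \emph{survives} if its index is active in phase $t+1$. There are $\mu R^{k-t}\Gamma/\beta_t=Q_t/\mu$ surviving cells. In each row, a surviving cell shares its leaf with another surviving cell with probability at most $1/\mu$. The rows are independent. By (C2), whp every surviving cell shares its leaf in this way in at most $2d_t/\mu$ rows.

Assign each edge to one endpoint. A center takes the $B$ edges of the last phase in which it is active. It also takes its earlier edges to leaves shared with another surviving cell, of which there are at most $2kB/\mu$. All other edges go to their leaves. A leaf receives edges from at most one cell, so it receives at most its weight. Thus each $v$ receives at most $(1+2k/\mu)b(v)$ edges, which bounds the density of every set.
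\end{proof}

Fix a deterministic algorithm with $s\le\Lambda/(4\mu^2)$ bits, and run it on $G$. For each $t\in[k]$, draw an independent uniform \emph{target} $y_t\in[Q_t]^\Lambda$. For segment $(t,a)$, let $\mathcal X$ be the set of strings that take the algorithm from its actual state before the segment to its actual state after it. Replace the segment's string by the lexicographically first member of $\mathcal X$ nearest to $y_t$. Do this for every segment, and call the result $G'$. By induction over segments, the algorithm ends in the same state on $G$ and $G'$. Both graphs are simple when all $h_t$ equal $1$.

\begin{lemma}\label{lem:yes}
With probability at least $1/2$, $\rho^*(G')\ge(k+1)(1-1/\mu)\big/\big(1+(k+1)/\mu\big)$.
\end{lemma}
\begin{proof}
Consider segment $(t,a)$, and condition on $\tau_1,\dots,\tau_{t-1}$ and the earlier segments of $G$. The possible next states partition $[Q_t]^\Lambda$ into at most $2^s$ classes, and $\mathcal X$ is the class of a uniform string. If $p$ is its measure, then $\mathbb E\ln(1/p)$ is the entropy of this partition, which is at most $s\ln2$. By (C3) and Jensen's inequality, the new string differs from $y_t$ in an expected fraction at most $\sqrt{s/\Lambda}\le1/(2\mu)$ of the coordinates.

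The new string and $y_t$ are independent of $\tau_t,\dots,\tau_k$. So $\tau$ is a uniform active index, and the same bound holds for the coordinates with index $\tau$.

Let $S$ consist of $F$, the leaves of phase $k+1$, and the leaves that the targets $y_t$ specify at coordinates with index $\tau$. For each $t\le k$, those leaves weigh at most $(\Gamma/\beta_t)d_t\beta_th_t=b(F)/\mu$. The leaves of phase $k+1$ weigh $B\le b(F)/\mu$.

In $G'$, the set $F$ has $b(F)$ edges in each of the $k+1$ phases. Such an edge leaves $S$ only if its coordinate differs from the target. By Markov's inequality, with probability at least $1/2$, at most a $1/\mu$ fraction of these edges leave $S$.
\end{proof}

\begin{theorem}\label{thm:det}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ with the following property. Let $n$ be large, let $1\le k\le\log n$ be an integer, and suppose $P_k\ge(\log n)^{C_\eps}$. Every deterministic single-pass algorithm that outputs a $(1-\eps)(k+1)$-estimate uses at least $nP_k/(\log n)^{C_\eps}$ bits.
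\end{theorem}
\begin{proof}
For large $C_\eps$ we have $R\ge9\mu\ln n$ and $\Lambda/(4\mu^2)\ge nP_k/(\log n)^{C_\eps}$. If the algorithm uses fewer bits, some outcome satisfies both Lemma~\ref{lem:no} and Lemma~\ref{lem:yes}. For that outcome,
\[
\frac{\rho^*(G')}{\rho^*(G)}\ge(k+1)\Big(1-\frac{3k+2}{\mu}\Big)>(1-\eps)(k+1).
\]
The algorithm gives the same answer on both graphs, so it is wrong on one of them.
\end{proof}

\section{An $O(\log\log n)$-estimate in semi-streaming}\label{sec:est}

The two lower bounds leave open only randomized estimation. We show that it admits a much better ratio.

\subsection{Our approach}

Call a bipartite graph of centers and leaves \emph{separated} if there is a known $B$ such that every leaf weighs at most $B$ and every center weighs at least $B$. Every graph splits into $O(\log\log W)$ families of vertex-disjoint separated graphs. It is therefore enough to get a constant-factor estimate for separated graphs.

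For these we run fixed-threshold peeling on the centers alone. To decide whether to peel a center, we need only the \emph{number} of its edges that go to leaves of high remaining degree. This number can be estimated from sampled leaves, without learning which other leaves have high degree. We sample separately for each degree scale, as in~\cite{IW05}. We use an independent sample in each peeling iteration, as in~\cite{BHNT15}.

\textbf{The sketch.} Consider a separated graph with at most $n$ vertices per side. Fix $D>0$, and put $c(v)=Db(v)$ and $\theta=DB$. Suppose a subgraph $H$ with at most $2n\theta$ edges arrives as a stream. Let $\kappa$ be a sufficiently large polylogarithm in $n$. For each power of two $h\in[1,m]$, independently \emph{mark} each leaf with probability $p_h$ and \emph{keep} each edge with probability $r_h$, where
\[
p_h=\min\{1,\kappa h/\theta\},\qquad r_h=\min\{1,\kappa/\min(h,\theta)\}.
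\]
Store the kept edges whose leaf is marked. Since $p_hr_h\le\kappa^2/\theta$, the sketch uses $\tO(n)$ bits whp.

\subsection{Analysis of the estimator}

\begin{lemma}\label{lem:sketch}
Fix a set $T$ of centers independently of the sketch. Let $d(u)=e_H(T,u)$, and let $U(a)$ be the set of leaves $u$ with $d(u)\ge a\,c(u)$. From the sketch and $T$ one can compute numbers $Z(v)$ such that whp, for all $v\in T$,
\[
\tfrac12e_H(v,U(12))-c(v)\le Z(v)\le5e_H(v,U(2))+c(v).
\]
The failure probability can be made $n^{-C}$ for any constant $C$.
\end{lemma}
\begin{proof}
Let $\hat d_h(u)$ be the number of edges between $T$ and $u$ kept at scale $h$, divided by $r_h$. Either $r_h=1$ or $1/r_h\le h/\kappa$. So (C1) gives $|\hat d_h(u)-d(u)|\le(d(u)+h)/10$ for all $u$ and $h$, whp. Among the leaves with $6c(u)\le h$, define
\[
U_h=\{u:h/2\le\hat d_h(u)\le3h\},\quad U_h^-=\{u:h\le d(u)<2h\},\quad U_h^+=\{u:h/3\le d(u)\le4h\}.
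\]
Then $U_h^-\subseteq U_h\subseteq U_h^+$ whp. Let $Z_h(v,Y)$ be the number of edges from $v$ to $Y$ stored at scale $h$, divided by $p_hr_h$. Put $Z(v)=\sum_hZ_h(v,U_h)$. This is computable, because $\hat d_h$ is known on the marked leaves.

Let $Y$ be one of the non-random sets $U_h^\pm$. First reveal the marks. In the sum of $e_H(v,u)/p_h$ over the marked $u\in Y$, either $p_h=1$ or every term is at most $4h/p_h=4\theta/\kappa$. Then reveal the kept edges. Either $r_h=1$ or every edge contributes at most $1/(p_hr_h)\le\theta/\kappa$. Apply (C1) with $\eta=1/10$ to both steps. Whp, $Z_h(v,Y)$ lies between $0.81\,e_H(v,Y)$ and $1.21\,e_H(v,Y)$, up to an additive $\theta/(1+\log_2m)$.

The additive errors sum to at most $\theta\le c(v)$. Each leaf of $U(12)$ lies in some $U_h^-$, which gives the lower bound. Each $U_h^+$ is contained in $U(2)$, and a leaf lies in at most four of these sets, which gives the upper bound. Increasing $\kappa$ by a constant factor gives the stated failure probability.
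\end{proof}

\begin{lemma}\label{lem:test}
For a separated graph and $D>0$, there is a single-pass test using $\tO(n)$ bits that rejects if $\rho^*\le D$ and accepts if $\rho^*\ge46D$. It fails with probability at most $n^{-2}$.
\end{lemma}
\begin{proof}
Drop the first $\lfloor2c(v)\rfloor$ edges at each center $v$, and let $H$ be the remaining graph. Then $\rho^*(H)\ge\rho^*-2D$.

If $H$ ever has more than $2n\theta$ edges, accept. To see that this is correct, let $A$ be the set of centers $v$ of degree above $2c(v)$, and let $m_A>2n\theta$ be their total degree. Then $c(A)<m_A/2$, and the thresholds of all leaves sum to at most $n\theta<m_A/2$. So $A$ together with all leaves has density above $D$.

Otherwise, we finish the pass with $I=\lceil\log_2(nW)\rceil+1$ independent sketches of $H$. Start with $T$ equal to the set of all centers. In iteration $i$, apply Lemma~\ref{lem:sketch} to the $i$th sketch and remove every $v$ with $Z(v)<21c(v)$. Accept if $T$ is nonempty after $I$ iterations.

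Suppose $\rho^*\le D$. In any iteration,
\[
e_H(T,U(2))\le c(T)+c(U(2))\le c(T)+\tfrac12e_H(T,U(2)),
\]
so $e_H(T,U(2))\le2c(T)$. A center that remains has $e_H(v,U(2))\ge4c(v)$. Thus $b(T)$ at least halves in each iteration, and the test rejects.

Suppose $\rho^*\ge46D$. In a densest subgraph of $H$, every vertex $v$ has degree at least $44c(v)$. While its centers are in $T$, its leaves lie in $U(12)$. Each of its centers then has $Z(v)\ge21c(v)$ and remains. So the test accepts.
\end{proof}

\begin{theorem}\label{thm:est}
There is a polynomial-time single-pass semi-streaming algorithm that whp outputs an $O(\log\log W)$-estimate, on simple graphs and on multigraphs.
\end{theorem}
\begin{proof}
\textbf{Algorithm description.} Round each weight up to a power of two $2^{x(v)}$, and round $W$ likewise. Write each $x(v)$ in binary with $L=O(\log\log W)$ bits. Split every vertex into a center copy and a leaf copy of that weight. An edge $\{u,v\}$ with $x(u)\le x(v)$ joins the leaf copy of $u$ to the center copy of $v$, with ties broken arbitrarily. Call this graph $G^\circ$.

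Place the edge in $G_\pi$, where $\pi$ is the longest common prefix of $x(u)$ and $x(v)$. Each $G_\pi$ is separated. Indeed, either all its weights are equal, or the bit after $\pi$ is $0$ for its leaves and $1$ for its centers. Run Lemma~\ref{lem:test} on every $G_\pi$ for every power of two $D\in[1/(200W),m]$. Output the largest $D$ for which some test accepts.

\textbf{Algorithm memory.} There are $O(\log W\log n)$ tests, each using $\tO(n)$ bits.

\textbf{Algorithm approximation.} Rounding lowers the optimum by a factor between $1$ and $2$. So does splitting: taking both copies of a set doubles its weight, while projecting a set of copies loses no edges and adds no weight. Hence $\rho^*(G^\circ)\le\rho^*(G)\le4\rho^*(G^\circ)$.

Graphs $G_\pi$ whose prefixes have the same length are vertex-disjoint. Writing $\bar\rho=\max_\pi\rho^*(G_\pi)$, we get $\bar\rho\le\rho^*(G^\circ)\le(L+1)\bar\rho$. By Lemma~\ref{lem:test}, whp the output lies in $[\bar\rho/92,\bar\rho]$.
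\end{proof}

\section{Conclusion and future work}

We determined the single-pass space complexity of vertex-weighted DS, up to polylogarithmic factors, at every non-integer constant ratio. Vertex weights make the problem strictly harder than edge directions do. In semi-streaming space they force a ratio of $\Theta(\log n/\log\log n)$, unless the algorithm is randomized and reports only a value.

Three questions remain. First, we do not know whether Theorem~\ref{thm:est} is tight. Can a randomized semi-streaming algorithm give a constant-factor estimate? Second, at an integer ratio $k\ge2$, our bounds place the space between $nP_k$ and $nP_{k-1}$, up to polylogarithmic factors. Where does it lie? Third, the deterministic version of Theorem~\ref{thm:upper} uses exhaustive search. Can it be made to run in polynomial time with the same memory?

\end{document}
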